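# The Bayes, Minimax, and Maximum Likelihood Risks for Locating a Signal Without Sidelobes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A known signal is observed in Gaussian white noise after an unknown delay θ, 0 ≤ θ ≤ L. We assume that its autocorrelation decreases with the lag, as it does for every nonnegative unimodal pulse, and that the correlator output is continuous. One explicit functional of the autocorrelation then determines the uniform prior Bayes risk, the minimax risk, and the maximum risk of the maximum likelihood estimator. For every κ > 1, all three lie between the values of this functional at noise levels σ/κ and κσ, up to a factor depending only on κ. Thus, with an arbitrarily small excess of energy, maximum likelihood is within a constant factor of optimal, uniformly over these signals, over L, and through the threshold region. The proof uses an exponential moment bound for the maximum of a stationary Gaussian process whose covariance is nearly monotone and at most logarithmic. When sidelobes are allowed, maximum likelihood can lose any number of decibels.**

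***Index Terms*—Bayes risk, maximum likelihood, minimax risk, threshold effect, time delay.**

## I. Introduction

Suppose that a receiver observes
$$s_\theta(t)\,dt+\sigma\,db(t),$$
where $b$ is Brownian motion and $\theta\in[0,L]$ is unknown. Let $R(\theta,\tilde\theta)=E_\theta(\tilde\theta-\theta)^2$, and let $\hat\theta$ be the maximum likelihood estimator (mle) over $[0,L]$. We study
$$B(L)=\inf_{\tilde\theta}\frac1L\int_0^LR(\theta,\tilde\theta)\,d\theta,\qquad M(L)=\inf_{\tilde\theta}\sup_\theta R(\theta,\tilde\theta),\qquad \hat R(L)=\sup_\theta R(\theta,\hat\theta).$$
Clearly $B\le M\le\hat R$.

We consider location models. This means that $s_\theta$ is defined for all real θ and that
$$\lambda^2(u)=\frac1{4\sigma^2}\int\big(s_{\theta+u}(t)-s_\theta(t)\big)^2dt$$
does not depend on θ. The main example is a delayed pulse $s(t-\theta)$, observed wherever it can be nonzero. Except in Section IV, we make two assumptions.

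**(A1)** λ is continuous and nondecreasing on $[0,\infty)$.

**(A2)** The process $Z(\theta)=\sigma^{-1}\int(s_\theta-s_0)\,db$ has a continuous version.

Assumption (A1) says that the autocorrelation has no sidelobes. It holds for every square integrable, nonnegative, unimodal pulse. Indeed, the level sets of such a pulse are nested intervals, and the overlap of two nested intervals does not increase as one of them is shifted further. Assumption (A2) ensures that the mle exists. It holds if $\lambda(u)=O(u^\epsilon)$ for some $\epsilon>0$.

Define
$$\mathcal E(t)=\int_{1/2}^1\max_{0<u\le t}\Big\{\lambda^2(t)-\lambda^2(u)-\frac1{\alpha^2}\log\frac tu\Big\}\,d\alpha,\qquad F(L,\sigma)=\sup_{0<t\le L}t^2e^{-\mathcal E(t)}.\tag{1.1}$$
Our main result is that, under (A1) and (A2), for every $\kappa>1$,
$$\frac{F(L,\sigma/\kappa)}{C(\kappa)}\le B(L)\le M(L)\le\hat R(L)\le C(\kappa)\,F(L,\kappa\sigma).\tag{1.2}$$
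The constant $C(\kappa)$ does not depend on the signal, on $L$, or on σ. We do not compute it.

Section II states the two halves of (1.2). Section III gives the bound on Gaussian maxima that is needed for the mle. Section IV shows that the conclusion about the mle fails without (A1). Section V has examples, and Section VI contains the proofs.

Lower bounds for $B(L)$ were developed by Ziv and Zakai [1], Chazan, Zakai, and Ziv [2], and Brown and Liu [3]. The tightness of the Ziv–Zakai family at very low and very high noise is studied in [4]. Brown and Liu also asked how efficient the mle is. They found a Bayes efficiency between $1/2$ and $\pi/4$ when θ has two possible values, and a limiting minimax efficiency of $3/4$ as $L\to\infty$ with the signal fixed. For a signal with a jump, the limiting efficiency as $\sigma\to0$ is $8\zeta(3)/13$ [5], [6]. Burnashev [7] gave nonasymptotic upper bounds for the mle.

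*The Threshold Phenomenon:* Between the two limits just described, the risk drops sharply. Brown and Liu plotted the largest of four lower bounds through this region, but had no matching upper bound. Merhav [8] located the drop for a rectangular pulse in an exponentially long interval, by analogy with the random energy model. Approximations for general pulses appear in [9]. A pulse with structure on several scales can have several thresholds. Inequality (1.2) places all of them to within any prescribed fraction of a decibel, up to a constant factor in the risk, and shows that the mle shares them. We know of no earlier bounds that match in this sense uniformly over unimodal pulses.

## II. The Risk for Signals Without Sidelobes

Let $e_\alpha(t)\ge0$ denote the maximum in (1.1), and let $\ell_\alpha(t)$ be the largest $u$ attaining it. As α increases, $e_\alpha(t)$ does not decrease and $\ell_\alpha(t)$ does not increase. With $\ell=\ell_\alpha(t)$,
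$$\lambda^2(\ell)-\lambda^2(u)\le\alpha^{-2}\log(\ell/u),\qquad 0<u\le\ell.\tag{2.1}$$

The quantity $\lambda^2(t)-\lambda^2(u)$ measures the energy available for distinguishing the $t/u$ cells of length $u$ in an interval of length $t$. When only one cell size matters, $\mathcal E$ is the reliability function of orthogonal signals [10]. Optimizing over scales in this way is familiar from tree codes [11] and from the generalized random energy model [12]. In the present problem the noise has no tree structure, and the number of scales is unrestricted.

*Theorem 2.1:* Assume (A1) and (A2). For each $\kappa>1$ there is $c(\kappa)>0$ such that
$$B(L)\ge c(\kappa)\,F(L,\sigma/\kappa).$$

The proof starts, as does that of Theorem 4.2 in [3], from Le Cam's formula for the Bayes risk and Jensen's inequality. Here Jensen's inequality is applied under a mean signal whose amplitude varies with the scale.

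*Theorem 2.2:* Assume (A1) and (A2). For each $\kappa>1$ there is $C(\kappa)$ such that
$$\hat R(L)\le C(\kappa)\,F(L,\kappa\sigma).$$

Applying both theorems with $\sqrt\kappa$ in place of κ eliminates $F$. In the next statement the noise level is shown explicitly.

*Corollary 2.3:* Under (A1) and (A2), for each $\kappa>1$,
$$M(L;\sigma/\kappa)\le\hat R(L;\sigma/\kappa)\le C'(\kappa)\,B(L;\sigma),$$
where $C'(\kappa)$ depends only on κ.

We do not know whether this corollary holds with $\kappa=1$.

## III. The Height of the Noise Peak

The Bayes estimator integrates the likelihood over fine scales, while the mle maximizes over them. The mle is therefore exposed to the fluctuation of a maximum. The usual concentration bound for this fluctuation grows with the energy in the fine scales, even when that energy is too small to resolve them. The next theorem removes this dependence.

*Theorem 3.1:* Let $X$ be a continuous, centered, stationary Gaussian process on $\mathbb R$ with covariance Γ. Suppose that there is a nonincreasing function ρ on $[0,1]$ such that
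$$|\Gamma(u)-\rho(u)|\le C_0,\qquad\rho(u)\le2\log(1/u),\qquad0\le u\le1.$$
Let $H=\max_{[0,1]}X$. Then for every real $a<1$,
$$Ee^{a(H-EH)}\le C(a,C_0).$$

No logarithmic lower bound on Γ is assumed, and the variance $\Gamma(0)$ does not enter. Tightness of $H-EH$ is known for fields whose covariance is logarithmic up to a bounded error [13], [14]. The limit $a=1$ agrees with the right tail in that case. Hypercontractivity gives results under upper bounds on the covariance [15], but loses an unbounded factor in the logarithmic case. Our proof uses the log-concavity of the tail of a maximum taken against a parabola.

We now fix some notation. Put $D=2\lambda^2$. Under θ, the log likelihood at $u$ is $Z(u)-D(u-\theta)$, plus a term not involving $u$. For signed measures write
$$D(\mu,\nu)=\iint D(u-v)\,\mu(du)\,\nu(dv).$$
A point used as a measure stands for its unit mass, and an interval for its uniform distribution. If μ and ν have total mass zero, then
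$$\operatorname{Cov}\Big(\int Z\,d\mu,\int Z\,d\nu\Big)=-D(\mu,\nu).\tag{3.1}$$
Call a length ℓ *regular* if $D(\ell)-D(u)\le12\log(2\ell/u)$ for $0<u\le\ell$.

*Lemma 3.2:* Let ℓ be regular. There is an absolute constant $C$ such that:

a) $D(v,I)\ge D(\ell)-C$ for every point $v$ and every interval $I$ of length at least $\ell/8$;

b) $D(v+\ell)-D(v)\le C\big(1+\sqrt{D(v)-D(\ell)}\big)$ for $v\ge\ell$.

For an interval $I$ of length ℓ, let $\bar Z_I$ be the average of $Z$ on $I$. Put
$$m(\ell)=E\max_IZ,\qquad\xi_I=\max_IZ-\bar Z_I-m(\ell).$$

*Lemma 3.3:* Suppose that ℓ satisfies (2.1) for some $\alpha\in[1/2,1]$, and let $|I|=\ell$. Then $Ee^{a\xi_I}\le C(a,\alpha)$ for every real $a<\alpha$. If $0<a<\alpha$ and μ is a compactly supported signed measure of total mass zero, then
$$\log E\exp\Big(a\xi_I+\int Z\,d\mu\Big)\le-\tfrac12D(\mu,\mu)+a\operatorname*{osc}_{u\in I}D(u,\mu)+C(a,\alpha),\tag{3.2}$$
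where osc denotes the maximum minus the minimum.

## IV. Signals With Sidelobes

Corollary 2.3 cannot be extended to all signals, however large κ and the constant are allowed to be.

*Theorem 4.1:* For every $\kappa>1$ and $\epsilon>0$ there is a trigonometric polynomial $s$, observed over one period, with the following properties for $L=1$. At noise level $1$ the minimax risk is at most ε. At the smaller noise level $1/\kappa$,
$$\int_0^1R(\theta,\hat\theta)\,d\theta\ge\frac1{12}-\epsilon.$$

Thus, even with $\kappa^2$ times the energy, the mle does essentially no better than the constant estimator $1/2$. The signal consists of one strong tone and many weak pairs of tones. The carrier phases of the pairs act as nuisance parameters, although they are functions of θ. Maximizing over them does the kind of damage described by Neyman and Scott [16].

## V. Numerical Examples

Take a rectangular pulse of width $W$, with $Q=\int s^2/\sigma^2$, so that $\lambda^2(u)=Q\min(u,W)/2W$. Let $\tau=L/W\to\infty$ and $Q=q\log\tau$. Evaluating (1.1), and then letting $\kappa\downarrow1$ in (1.2), shows that all three risks equal $L^2\tau^{-\eta(q)+o(1)}$, where
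$$\eta(q)=\begin{cases}0,&q\le2,\\(\sqrt{q/2}-1)^2,&2\le q\le8,\\q/4-1,&8\le q\le12,\\2,&q\ge12.\end{cases}$$
This is the exponent expected from orthogonal signaling; see also [7], [8]. Table I compares it with the exponent $\min\{q/4,(q-1)_+\}$ of the best of the four bounds in [3]. A smaller exponent means a larger risk.

**TABLE I. Exponent of $L^2/B(L)$ for the rectangular pulse**

| $q$ | 1 | 2 | 4 | 6 | 8 |
|---|---|---|---|---|---|
| True value $\eta(q)$ | 0 | 0 | 0.17 | 0.54 | 1 |
| Best bound in [3] | 0 | 0.5 | 1 | 1.5 | 2 |

Next, add two concentric rectangles with widths $L/\tau$ and $L/\tau^2$ and with energy ratios $q_1\log\tau$ and $q_2\log\tau$. Then
$$\frac{e_\alpha(L)}{\log\tau}\to\max\Big\{0,\ \frac{q_1}2-\frac1{\alpha^2},\ \frac{q_1+q_2}2-\frac2{\alpha^2}\Big\}.$$
The three risks equal $L^2\tau^{-o(1)}$ exactly when $q_1\le2$ and $q_1+q_2\le4$. So a narrow component with $q_2\le2$ does not move the first threshold in either direction, for the Bayes estimator or for the mle.

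## VI. Proofs

We prove the results of Section III first.

*Proof of Theorem 3.1:* Fix $a\in(0,1)$. Constants depend only on $a$ and $C_0$. Let $H_I=\max_IX$, and let $G_k(y)=P(H_I>y)$ for $|I|=2^{-k}$. Put
$$f_k(y)=2^ke^{ay}G_k(y),\qquad S_k=\sup_yf_k(y)<\infty.$$
The union bound and monotonicity give $f_{k-1}\le f_k\le2f_{k-1}$. Also $S_k\to\infty$, because $G_k(y)\ge P(X(0)>y)$.

*Step 1: two separated blocks.* Let $I,J\subset[0,1]$ have length $w=2^{-j}$ and be at distance at least $w$. Write $\rho=\rho(w)$. We use two inequalities. It suffices to prove them for maxima over finite sets.

First, for $b>0$,
$$Ee^{b(H_I+H_J)}\le e^{b^2(\rho+C_0)}\big(Ee^{bH_I}\big)^2.\tag{6.1}$$
To see this, multiply all covariances between $I$ and $J$ by $x\in[0,1]$. By Gaussian interpolation, the derivative in $x$ of the logarithm of the left side is $b^2$ times an average of Γ over $I\times J$. This is at most $b^2(\rho+C_0)$.

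Second, with $\psi(b)=\log Ee^{bH_I}$,
$$b\mapsto\psi(b)/b-\tfrac b2(\rho-C_0)\quad\text{is nondecreasing on }(0,\infty).\tag{6.2}$$
Indeed, $b^2(\psi/b)'$ is the relative entropy of the law tilted by $e^{bH_I}$. Let ν be the distribution of the maximizer under that law. Integration by parts shows that the tilted mean of $X(v)$ is $b\int\Gamma(v-u)\nu(du)$. Using $b\int X\,d\nu$ in the variational formula for relative entropy gives the lower bound
$$\frac{b^2}2\iint\Gamma(u-v)\,\nu(du)\nu(dv)\ge\frac{b^2}2(\rho-C_0).$$

Choose $\delta\in(0,1)$ with $a^2(1+\delta)<1$, and put $b=a(1+\delta)/2$. Choose $b'\in(b,a)$ so close to $a$ that $\gamma=\delta-2b(2b-b')>0$. Fix $y$ and put $p=2^{-j}S_je^{-ay}$. Since $P(H_I-y>x)\le pe^{-ax}$ for all $x$,
$$Ee^{b'(H_I-y)}\le\frac a{a-b'}\,p^{b'/a}.$$
Markov's inequality, (6.1), and (6.2) now give
$$P(H_I>y,\,H_J>y)\le Cp^{1+\delta}e^{\rho b(2b-b')}.$$
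Since $\rho\le2j\log2$,
$$2^jP(H_I>y,\,H_J>y)\le C\,2^{-\gamma j}(S_je^{-ay})^{1+\delta}.\tag{6.3}$$

*Step 2: counting blocks.* Divide $[0,1]$ into $2^k$ blocks, $k\ge1$, and keep every second one. List in order the kept blocks on which $X$ exceeds $y$. Their number is $1\{H>y\}$, or less, plus the number of consecutive pairs in the list.

Each consecutive pair lies in two dyadic intervals of some length $2^{-j}$, $j\le k$, whose distance is between $2^{-j}$ and $6\cdot2^{-j}$. Different consecutive pairs give different pairs of intervals, and there are at most $6\cdot2^j$ pairs of intervals at level $j$. Taking expectations and summing (6.3) over $j$ gives
$$f_k(y)\le2f_0(y)+C_1S_k(S_ke^{-ay})^\delta.\tag{6.4}$$

*Step 3: log-concavity.* Let $w=2^{-k}$ and
$$G^*_k(y)=P\Big(\max_{u\in\mathbb R}\{X(u)-u^2/w^2\}>y\Big).$$
We claim that $G_k^*$ is log-concave. Replace $\mathbb R$ by a grid of mesh $h$, and shift the parabola by an amount uniform on $[0,h)$. Decompose according to the position of the maximizer and use stationarity. The probability becomes
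$$\frac1h\int_{\mathbb R}P\Big(X(0)-\frac{z^2}{w^2}>y,\ \ X(0)-X(v)\ge-\frac{2zv+v^2}{w^2}\ \ \forall v\in h\mathbb Z\Big)dz.$$
The constraints define a convex set in $(X,z,y)$. By Prékopa's theorem [17], that marginals of log-concave functions are log-concave, the integral is log-concave in $y$. (Use finitely many constraints first and pass to the limit.) Letting $h\to0$ proves the claim.

Hence $f_k^*(y)=2^ke^{ay}G_k^*(y)$ is log-concave. Inclusion and the union bound give
$$e^{-1}f_k(y+1)\le f^*_k(y)\le2\sum_{n\ge0}e^{-an^2}f_k(y+n^2).\tag{6.5}$$

*Step 4: the right tail.* Let $C_2=2\sum_{n\ge0}e^{-an^2}$ and $A=4eC_2$. Let $k$ be the first index with $S_k>AS_0$, so that $S_k\le2AS_0$. For a small ε to be chosen, define $T$ by $S_0=\epsilon e^{aT}$. Then
$$G_0(y)\le\epsilon e^{-a(y-T)}\quad\text{for all }y.\tag{6.6}$$
By (6.4),
$$f_k(y)\le2f_0(y)+C_1(2A)^{1+\delta}\epsilon^\delta S_0,\qquad y\ge T.\tag{6.7}$$
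For small ε it follows that $f_k\le3S_0$ on $[T,\infty)$, and so $f_k^*\le3C_2S_0$ there. But $\sup f_k^*>4C_2S_0$ by (6.5). By log-concavity, $f_k^*$ is nonincreasing on $[T,\infty)$.

We show that
$$G_0(T-C)\ge c>0.\tag{6.8}$$
Choose $y_0$ with $f_0(y_0)\ge S_0/2$, so that $G_0(y_0)\ge\frac\epsilon2e^{a(T-y_0)}$. As $G_0\le1$, we have $y_0\ge T-C$. If $y_0\le T+1$, then (6.8) follows. If $y_0>T+1$, then
$$f_k^*(T)\ge f_k^*(y_0-1)\ge S_0/2e.$$
By (6.5) and the bound $f_k\le3S_0$, there is $n\le n_0(a)$ with $f_k(T+n^2)\ge c_1S_0$, where $c_1>0$ depends only on $a$. Fix ε so that the last term in (6.7) is at most $c_1S_0/2$. Then $f_0(T+n^2)\ge c_1S_0/4$, which gives (6.8).

*Step 5: the left tail.* By Ehrhard's inequality [18], $y\mapsto\Phi^{-1}(P(H\le y))$ is concave, where Φ is the standard normal distribution function. Thus $H$ is distributed as $\phi(N)$, with $N$ standard normal and φ convex and nondecreasing. (This use of convexity is as in [19].)

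By (6.6) and (6.8), there is a constant $z_0$ with
$$T-C\le\phi(z_0)\le\phi(z_0+1)\le T+C.$$
Convexity gives $\phi(z)\ge T-C-2C(z_0-z)_+$. Together with (6.6), this bounds $|EH-T|$ and all exponential moments of $H-T$ of order less than $a$. Since $a\in(0,1)$ was arbitrary, the theorem follows. □

*Proof of Lemma 3.2:* Part a) follows from the integrability of the logarithm.

For b), let $|I|=\ell/2$. By a), $A=D(I,I)$ lies in $[D(\ell)-C,D(\ell)]$. By (3.1), $N(v)=\sqrt{D(I,I+v)-A}$ is proportional to the standard deviation of $\bar Z_{I+v}-\bar Z_I$. Hence $N$ is subadditive. Also $N(\ell/2)\le\sqrt C$. By (A1),
$$\sqrt{D(v+\ell)-A}\le N(v+3\ell/2)\le N(v-\ell/2)+4\sqrt C\le\sqrt{D(v)-A}+4\sqrt C.$$
Squaring gives b). □

*Proof of Lemma 3.3:* Rescale so that $I=[0,1]$. The length $1$ is regular. Fix a smooth even probability density ω, supported in $[-1,1]$, with $\hat\omega\ge0$.

The spectral representation of stationary increments is
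$$D(u)=\int(1-\cos xu)\,\Pi(dx)+\beta u^2.$$
Split Π into $(1-\hat\omega)\Pi$ and $\hat\omega\Pi$. This shows that the increments of $Z$ are distributed as those of $X+Y$, where $X$ and $Y$ are independent, $X$ is stationary with covariance $\Gamma=D*\omega-D$, and
$$\tfrac12E(Y(u)-Y(0))^2=D*\omega(u)-D*\omega(0).$$

By regularity and Lemma 3.2 b), $\int_{-2}^2|D(v)-D(1)|\,dv\le C$. Hence on $[0,1]$ we have $|D*\omega-D(1)|\le C$ and $|D*\omega''|\le C$. The second bound gives $E(Y(u)-Y(v))^2\le C(u-v)^2$. So $Y$ is continuous, and its oscillation on $I$ has a sub-Gaussian tail with absolute constants.

The first bound shows that $\alpha X$ satisfies the assumptions of Theorem 3.1, with $\rho=\alpha^2(D(1)-D)$. It also shows that the average of $X$ on $I$ has bounded variance. Thus $\xi_I$ differs from $H-EH$ by a variable with a uniformly sub-Gaussian tail. Hölder's inequality gives the first assertion.

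For (3.2), use the Cameron–Martin formula. Tilting by $\exp\int Z\,d\mu$ produces the factor $\exp(-\frac12D(\mu,\mu))$. It also shifts $Z(u)-\bar Z_I$ by $D(I,\mu)-D(u,\mu)$, which is at most the stated oscillation. □

*Proof of Theorem 2.2:* In this proof λ, $D$, $Z$, and $\mathcal E$ refer to noise level κσ. Translate the parameter so that the true value is $0$. At noise level σ the mle maximizes $Z-\kappa D$. Let $K$ be a large integer depending only on κ. Constants may depend on $K$ and κ.

Fix $t\le L/2$. We bound $P(2t\le\hat\theta\le4t)$. If this event is possible, then $[0,t]$ lies in the parameter range. For $0\le k\le K$ put
$$\alpha_k=1-\frac k{2K},\quad\ell_k=\ell_{\alpha_k}(t),\quad I_k=[0,\ell_k],\quad d_k=D(\ell_k),\quad m_k=m(\ell_k).$$
Thus $\ell_0\le\dots\le\ell_K\le t$. Lemmas 3.2 and 3.3 apply to each $\ell_k$. For $k<K$ put
$$\beta_k=1-\alpha_{k+1},\qquad n_k=\log(\ell_{k+1}/\ell_k).$$

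*Step 1: growth of the expected maximum.* Cover $I=I_{k+1}$ by at most $2e^{n_k}$ subintervals $J$ of length $\ell_k$. With $a=\alpha_{k+1}<\alpha_k$,
$$m_{k+1}-m_k=E\max_J(\xi_J+\bar Z_J-\bar Z_I)\le\frac1a\log\sum_JEe^{a(\xi_J+\bar Z_J-\bar Z_I)}.$$
For $u\in J$, Lemma 3.2 a) gives
$$d_k-C\le D(u,J)\le d_k,\qquad d_{k+1}-C\le D(u,I)\le d_{k+1}.$$
So the variance of $\bar Z_J-\bar Z_I$ is at most $d_{k+1}-d_k+C$, and the oscillation in (3.2) is bounded. Therefore
$$m_{k+1}-m_k\le\frac{n_k}{\alpha_{k+1}}+\frac{\alpha_{k+1}}2(d_{k+1}-d_k)+C.\tag{6.9}$$

*Step 2: one distant block.* Let $J=[v,v+\ell_K]$ with $v\ge2t$, and put
$$V_J=\frac1{2K}\sum_{k<K}(D(v)-d_k)=\frac12(D(v)-d_K)+\sum_{k<K}\beta_k(d_{k+1}-d_k).$$
If $\hat\theta\in J$, then $\max_JZ-\kappa D(v)\ge\max_{I_k}Z-\kappa d_k$ for every $k$. Sum these inequalities over $k<K$ with weights $1/2K$. The result is
$$\int Z\,d\mu+\Lambda+\frac12\xi_J-\frac1{2K}\sum_{k<K}\xi_{I_k}\ge\kappa V_J,\tag{6.10}$$
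where
$$\mu=\frac12J-\frac1{2K}\sum_{k<K}I_k,\qquad\Lambda=\sum_{k<K}\beta_k(m_{k+1}-m_k).$$

Lemma 3.2 a) gives $D(J,J)\ge d_K-C$ and $D(I_k,I_l)\ge d_{\max(k,l)}-C$. Lemma 3.2 b) gives
$$|D(u-u')-D(v)|\le C(1+\sqrt{V_J})\qquad(u\in J,\ u'\in I_k).$$
Hence $\operatorname{osc}_JD(\cdot,\mu)\le C(1+\sqrt{V_J})$, and
$$-D(\mu,\mu)\le\frac12(D(v)-d_K)+\sum_{k<K}\beta_k^2(d_{k+1}-d_k)+C(1+\sqrt{V_J}).$$
Combine this with (6.9), using $\alpha_{k+1}+\beta_k=1$:
$$\Lambda-\frac12D(\mu,\mu)\le\sum_{k<K}\frac{\beta_kn_k}{\alpha_{k+1}}+\frac12V_J+C(1+\sqrt{V_J}).$$

Apply the exponential Markov inequality to (6.10) with exponent $b=1-1/K$. Then use Hölder's inequality, with exponent $p=1+1/K$ on the factor containing $\int Z\,d\mu+\xi_J/2$. Since $bp/2<\alpha_K$, this factor is bounded by (3.2). The factors containing $-\xi_{I_k}$ are bounded by the first part of Lemma 3.3. As $b^2p\le b$,
$$\begin{aligned}\log P(\hat\theta\in J)&\le b\big(\Lambda-\tfrac12D(\mu,\mu)-\kappa V_J\big)+C(1+\sqrt{V_J})\\&\le\sum_{k<K}\frac{\beta_kn_k}{\alpha_{k+1}}-\Big[b\Big(\kappa-\frac12\Big)-\frac1K\Big]V_J+C.\end{aligned}\tag{6.11}$$

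*Step 3: summation.* At most $3t/\ell_K$ blocks $J$ cover $[2t,4t]$. For each of them,
$$V_J\ge V:=\frac1{2K}\sum_{k<K}(D(t)-d_k).$$
Put $U=\frac1{2K}\sum_{k<K}\alpha_k^{-2}\log(t/\ell_k)$. Since $e_\alpha(t)$ is nondecreasing in α,
$$0\le\mathcal E(t)\le\frac1{2K}\sum_{k<K}e_{\alpha_k}(t)=\frac V2-U.$$
Summation by parts gives
$$\log\frac t{\ell_K}+\sum_{k<K}\frac{\beta_kn_k}{\alpha_{k+1}}=\sum_{k<K}\Big(\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Big)\log\frac t{\ell_k}\le\Big(1+\frac1K\Big)U\le\frac V2-\mathcal E(t)+\frac V{2K}.$$
Choose $K$ so that $\gamma=b(\kappa-\frac12)-\frac12-\frac3{2K}>0$. Then (6.11) yields
$$P(2t\le\hat\theta\le4t)\le Ce^{-\mathcal E(t)-\gamma V}.\tag{6.12}$$
The same bound holds for $-\hat\theta$.

Let $\ell^*=\ell_1(L)$. Then $\mathcal E(\ell^*)=0$, so $\ell^{*2}\le F(L,\kappa\sigma)$. For $\ell^*<t\le L$ we have $\ell_1(t)=\ell^*$, and so $V\ge K^{-1}\log(t/\ell^*)$. Now sum over $t=2^{-j}L$, $j\ge1$, using (6.12) when $t>\ell^*$:
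$$E\hat\theta^2\le C\ell^{*2}+C\sum_{t>\ell^*}t^2e^{-\mathcal E(t)}(\ell^*/t)^{\gamma/K}\le CF(L,\kappa\sigma).\qquad\square$$

*Proof of Theorem 2.1:* Unprimed quantities now refer to noise level σ, and $\mathcal E'$, $e'_\alpha$ refer to noise level $\sigma/\kappa$. Constants may depend on κ.

*Step 1: choice of scale.* Let $t$ maximize $t^2e^{-\mathcal E'(t)}$ on $(0,L]$. For $u\le t$, the definition (1.1) and the choice of $t$ give
$$\frac{\kappa^2}2\big(\lambda^2(t)-\lambda^2(u)\big)-\log\frac tu\le\mathcal E'(t)-\mathcal E'(u)\le2\log\frac tu.$$
So $t$ is regular. The interval $[0,L]$ contains $\lfloor L/t\rfloor$ disjoint intervals of length $t$. Revealing which of them contains θ shows that $B(L)\ge B(t)/2$.

Put $r(u)=D(t)-D(u)$, and extend $r$ to pairs of measures in the same way as $D$. Then $r\ge0$ on $[-t,t]$ and $r(t/4)\le C$. Let
$$t_j=2^{-j}t,\qquad P_j=r(t_j),\qquad g_j=P_j-P_{j-1}\ge0.$$
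Note that $\sum_{j\ge1}g_j=D(t)$.

Let $j(\alpha)$ be the largest maximizer of $P_j/2-\alpha^{-2}j\log2$ over $j\ge0$. It is nondecreasing in α. For $\alpha\in[1/2,1]$ the length $t_{j(\alpha)}$ is regular.

Put $j^*=j(\sqrt\kappa)$ and $\Delta=P_{j^*}$. Then $j^*\log2\le\kappa\Delta/2$, and therefore
$$e'_\alpha(t)\ge\frac{\kappa^2\Delta}2\Big(1-\frac1{\kappa\alpha^2}\Big).$$
It follows that $\mathcal E'(t)\ge c\Delta$. Also $\mathcal E'(t)\ge\kappa^2\mathcal E(t)$. Together these give
$$\mathcal E'(t)\ge\mathcal E(t)+c_1\Delta,\qquad c_1=c_1(\kappa)>0.\tag{6.13}$$

*Step 2: amplitudes.* For $i\ge1$ let $1-a_i$ be the length of the set $\{\alpha\in[1/2,1]:j(\alpha)\ge i\}$. The $a_i$ are nondecreasing, lie in $[1/2,1]$, and equal $1$ for $i>j^*$. Define
$$\mathcal E_0=\sum_i\Big[\frac{1-a_i}2g_i-\frac{1-a_i}{a_i}\log2\Big],\qquad\Psi_j=\sum_{i\le j}\Big[\frac{a_ig_i}2-\frac{\log2}{a_i}\Big].$$
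Then
$$\mathcal E_0=\int_{1/2}^1\Big(\frac{P_{j(\alpha)}}2-\frac{j(\alpha)\log2}{\alpha^2}\Big)d\alpha\le\mathcal E(t).$$

Let $j_0=j(\frac12+)$, which is the number of indices with $a_i=1/2$. It is a maximizer for $\alpha=1/2$. For $a\in(1/2,1)$, the indices with $a_i=a$ form the run $j(a-)<i\le j(a+)$. Both $j(a-)$ and $j(a+)$ are maximizers for $\alpha=a$. Hence the terms $g_i/2-a^{-2}\log2$ have nonpositive partial sums along the run, and their total is zero. The partial sums are also nonpositive along the final run, where $a_i=1$. Consequently
$$\Psi_j\le\Psi_{j_0}\ \text{ for all }j,\qquad\sum_i(1-a_i)^2g_i+\Psi_{j_0}=2\mathcal E_0.\tag{6.14}$$
(The identity holds term by term for $i\le j_0$, and run by run after that.) For $j>j^*$, the choice of $j^*$ gives
$$P_j-\Delta\le\frac2\kappa(j-j^*)\log2,\qquad\Psi_j\le\Psi_{j_0}-\Big(1-\frac1\kappa\Big)(j-j^*)\log2.\tag{6.15}$$

*Step 3: Le Cam's formula and Jensen's inequality.* Let $p_u$ be the likelihood relative to any equivalent reference law, and let $E_*$ denote expectation under that law. Writing the posterior variance as a double integral gives [20], [3, (6.4)]
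$$B(t)=\frac1{2t}\int_0^t\!\!\int_0^t(\theta-\theta')^2q(\theta,\theta')\,d\theta\,d\theta',\qquad q=E_*\frac{p_\theta\,p_{\theta'}}{\int_0^tp_u\,du}.\tag{6.16}$$

Fix $\theta\in[0,t/4]$ and $\theta'\in[3t/4,t]$. Let $U_\alpha$ be uniform on $[\theta,\theta+t_{j(\alpha)}/8]$, and put $\nu=\int_{1/2}^1U_\alpha\,d\alpha$. Define $\nu'$ in the same way from the intervals $[\theta'-t_{j(\alpha)}/8,\theta']$. The signed measure
$$\mu=\delta_\theta+\delta_{\theta'}-\nu-\nu'$$
has total mass one. Take the reference law to have mean signal $h=\int s_u\,\mu(du)$. For $u\in[0,t]$,
$$\frac{\|s_u-h\|^2}{2\sigma^2}=\frac12D(t)-r(u,\mu)+\frac12r(\mu,\mu).$$
Jensen's inequality gives $\log q\ge E_*\log\big(p_\theta p_{\theta'}/\int p_u\,du\big)$. Evaluating the right side, we get
$$\log q\ge\frac12D(t)+r(\theta-\theta')-\frac12r(\nu+\nu',\nu+\nu')-E\log\int_0^te^{Z(u)+r(u,\mu)}du.\tag{6.17}$$

The supports of ν and $\nu'$ are at distance at least $t/4$, so $r(\nu,\nu')\le C$. Lemma 3.2 a) gives $r(U_\alpha,U_{\alpha'})\le P_{\min(j(\alpha),j(\alpha'))}+C$, and likewise for $\nu'$. Therefore
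$$\frac12r(\nu+\nu',\nu+\nu')\le\sum_i(1-a_i)^2g_i+C.\tag{6.18}$$

Next suppose that $u\le t/2$ and $t_j\le|u-\theta|<t_{j-1}$. The contribution of $\theta'$ and $\nu'$ to $r(u,\mu)$ is at most $r(t/4)\le C$. By Lemma 3.2 b),
$$r(u-\theta)-r(u,U_\alpha)\le(P_j-P_{j(\alpha)})_++C(1+\sqrt\Delta).$$
Integrating over α gives
$$r(u,\mu)\le\sum_{i\le j}a_ig_i+C(1+\sqrt\Delta).\tag{6.19}$$
The same holds for $u>t/2$, with $\theta'$ in place of θ. Thus, up to a null set, $[0,t]$ is covered by sets $A_j$, $j\ge1$, such that (6.19) holds on $A_j$ and $A_j$ meets at most eight dyadic intervals of length $t_j$.

*Step 4: comparison with a tree.* Attach an independent $N(0,g_i)$ variable to each dyadic subinterval of $[0,t]$ of length $t_i$, $i\ge1$. Let $\tilde Z(u)$ be the sum of the variables attached to the intervals containing $u$. If the smallest dyadic interval containing $u$ and $v$ has length $t_k$, then
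$$\tfrac12E(\tilde Z(u)-\tilde Z(v))^2=D(t_k)\ge D(u-v).$$
The Sudakov–Fernique inequality, in the form proved in [21], says that $E\log\sum_ie^{Z_i+c_i}$ does not decrease when all increment variances of the centered Gaussian vector $(Z_i)$ are increased. Apply it to Riemann sums with a uniformly random offset, and then apply Jensen's inequality to the offset. This shows that replacing $Z$ by $\tilde Z$ does not decrease the expectation in (6.17).

Write $\|Y\|_a=(EY^a)^{1/a}$. Let $Y_j$ be the integral of $e^{\tilde Z}$ over a dyadic interval of length $t_j$, with the variables of levels at most $j$ removed. For $a\le1$ we have $(x+y)^a\le x^a+y^a$, and so
$$\|Y_j\|_a\le2^{1/a}e^{ag_{j+1}/2}\|Y_{j+1}\|_a.$$
Iterate this with the nondecreasing exponents $a_i$, which eventually equal $1$. For $0<\epsilon\le1/2$ we obtain
$$\log\|Y_j\|_\epsilon\le\log t_j+\sum_{i>j}\Big[\frac{a_ig_i}2+\frac{1-a_i}{a_i}\log2\Big].$$
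Restoring the first $j$ levels adds $\epsilon P_j/2$. With (6.19), the integral of $e^{\tilde Z(u)+r(u,\mu)}$ over the part of $A_j$ in one dyadic interval therefore has $\log\|\cdot\|_\epsilon$ at most
$$\log t+\frac12D(t)-\mathcal E_0+\Psi_j+\frac\epsilon2P_j+C(1+\sqrt\Delta).$$

Take $\epsilon<(1-1/\kappa)/2$. Use $E\log Y\le\log\|Y\|_\epsilon$ and the subadditivity of $x^\epsilon$. By (6.14) and (6.15), the resulting series has at most $j^*+1\le C(1+\Delta)$ terms before it starts to decay geometrically. Hence
$$E\log\int_0^te^{Z(u)+r(u,\mu)}du\le\log t+\frac12D(t)-\mathcal E_0+\Psi_{j_0}+3\epsilon\Delta+C(\epsilon,\kappa).\tag{6.20}$$

*Step 5: conclusion.* Substitute (6.18) and (6.20) into (6.17), and use (6.14). This gives
$$\log(tq)\ge-\mathcal E_0-3\epsilon\Delta-C(\epsilon,\kappa).$$
Take also $3\epsilon\le c_1$. By (6.13), $tq\ge ce^{-\mathcal E'(t)}$. Now (6.16) gives
$$B(t)\ge ct^2e^{-\mathcal E'(t)}=cF(L,\sigma/\kappa).\qquad\square$$

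*Proof of Theorem 4.1:* Put $a=n^{-3/4}$ and $\omega_j=n^j$, $1\le j\le n$. Choose $s$ so that, in orthonormal Fourier coordinates combined into complex pairs, $s_\theta$ has the entries
$$\sqrt J\,e^{i\theta},\qquad\sqrt a\,e^{i\omega_j\theta},\qquad\sqrt a\,e^{i(\omega_j+1)\theta}.$$
Call the corresponding observations $y_0$, $y_j$, $y_j'$.

At noise level $1$, estimate θ by projecting $y_0/\sqrt J$ onto the arc $\{e^{iu}:0\le u\le1\}$. The risk is at most $2\pi^2/J$. Fix $J=2\pi^2/\epsilon$.

At noise level $1/\kappa$, the mle maximizes
$$\sqrt J\operatorname{Re}(e^{-iu}y_0)+\sqrt a\sum_j\operatorname{Re}\big[e^{-i\omega_ju}(y_j+e^{-iu}y'_j)\big].$$
This is at most
$$F_n(u)=\sqrt J\operatorname{Re}(e^{-iu}y_0)+\sqrt a\sum_j|y_j+e^{-iu}y_j'|.$$
Starting from any point of $[0,1]$, successive adjustments of $u$ by at most $2\pi/\omega_j$ bring all the phases $\omega_ju$ within $O(1/n)$ of prescribed values. Therefore
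$$F_n(\hat\theta)\ge\max_{[0,1]}F_n-O_P(1).$$

The summands $|y_j+e^{-iu}y_j'|$ are independent processes, each distributed as
$$\big|\sqrt a(1+e^{i(\theta-u)})+\kappa^{-1}(w+e^{-iu}w')\big|,$$
where $w$ and $w'$ are independent complex Gaussian variables. Their mean is a constant plus $O(a)$, uniformly in $u$. They are Lipschitz in $u$, with constants having bounded moments. Also $na\to\infty$ and $a\sqrt n\to0$. By the central limit theorem and Kolmogorov's tightness criterion, there are constants $c_n$ such that $(F_n-c_n)/\sqrt{na}$ converges weakly in $C[0,1]$. The limit is the centered Gaussian process with the covariance of $\kappa^{-1}|w+e^{-iu}w'|$.

This limit does not depend on θ, and all its increments have positive variance. It therefore has an almost surely unique maximizer ζ [22, Lemma 2.6]. Hence $\hat\theta$ converges in distribution to ζ under every θ. By bounded convergence,
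$$\int_0^1R(\theta,\hat\theta)\,d\theta\to\int_0^1E(\zeta-\theta)^2d\theta\ge\frac1{12}.$$
Taking $n$ large completes the proof. □
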